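# Worst-Case Sensitivity and Dwell-Time Stability Bounds in Open Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents holding $\alpha$-strongly convex, $\beta$-smooth functions with minimizers in the unit ball, and determine how far the sensitivity and stability bounds of Hendrickx and Rabbat can be improved. Let $\kappa=\beta/\alpha$. We first compute the exact largest displacement of the global minimizer when $\ell$ functions are replaced, for $n\ge3\ell$, $\kappa\ge3$ and dimension at least four. As $\kappa\to\infty$, it is asymptotic to $\sqrt\kappa\,\big(1-\sqrt{n/(n+\ell\kappa)}\big)$, uniformly in $n$ and $\ell$. We then study decentralized gradient descent (DGD) when each agent keeps each function for at least $T$ iterations. On regular graphs, in dimension at least two and with the standard step size, the worst mean squared norm of the agents' states, started in the unit ball, is of order
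$$1+\min\Big(\kappa,\frac D\alpha\Big)+\min\Big(\frac{\kappa\log(1+T)}{T},\frac{\kappa^2}{T^2}\Big),$$
where $D$ is the coupling strength. The logarithm already appears for a single agent alternating between two functions, and a single agent cannot produce it with quadratics.

## I. Introduction

In consensus optimization, $n$ agents linked by a graph cooperate to solve
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x):=\sum_{i=1}^n f_i(x),$$
where only agent $i$ knows $f_i$. The basic method for this problem is DGD [1], which is gradient descent on a penalized objective $F_\rho$ whose parameter $\rho$ sets the price of disagreement [2].

In an open system, agents are replaced while the method runs. Hendrickx and Rabbat [3] studied this situation for smooth strongly convex functions with minimizers in the unit ball. They showed that the minimizer of $f$ has norm at most $1+\sqrt\kappa$, that one replacement moves it by at most
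$$\min\Big(4+4\sqrt\kappa,\ \frac{4\sqrt\kappa+2\kappa}{\sqrt{n-1}},\ \frac{4\kappa+2\kappa^{3/2}}{n}\Big),\tag{1}$$
and that DGD leaves invariant a ball of radius $O(\sqrt{n\kappa\kappa_\rho})$, where $\kappa_\rho$ is the condition number of $F_\rho$.

Zamani, Glineur and Hendrickx [4], following Kuwaranancharoen and Sundaram [5], sharpened the first bound to $(\kappa+1)/(2\sqrt\kappa)$. To our knowledge, twice this value and (1) are the best available sensitivity bounds, and (1) is still used as an error certificate in recent algorithms [6]. Other work on open systems treats dual averaging, coordinate descent and ADMM [7]–[9]. Three questions raised in [3] motivate this paper.

1. How does the worst-case displacement decay with $n$? The numerical performance estimation in [3] did not reveal a formula.
2. How much smaller is the stability region when changes are slower than the iterations?
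3. Is the suggested trade-off between accuracy (large $\rho$) and stability real?

Theorem 2 answers the first question exactly for $n\ge3$, $\kappa\ge3$ and $d\ge4$, and also covers the replacement of up to a third of the agents. Theorems 1 and 3 answer the other two up to constant factors, for $d\ge2$ and graphs whose weighted degrees are comparable. The upper bounds hold on every graph, and changes need not be synchronized. The trade-off turns out to exist only when changes are slow and the coupling is weaker than $\beta$.

Several ingredients come from earlier work. The sensitivity bound is a certificate in the style of performance estimation [10]. Dwell-time bounds for switched systems with several equilibria appear in [11], and clock-dependent Lyapunov functions in [12]. Our example is related to the use of spirals as long descent curves [13] and to the $\sqrt{\log\kappa}$ path length of gradient descent on high-dimensional quadratics [14].

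## II. Problem formulation and notation

Norms are Euclidean, $B(0,r)$ is the closed ball of radius $r$, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

### A. Objective functions

**Assumption 1.** Every local function belongs to the set $\mathcal F_{\alpha,\beta}$ of $\alpha$-strongly convex, $\beta$-smooth functions on $\mathbb R^d$ whose minimum is $0$ and is attained in $B(0,1)$.

We use the following standard facts [15]. If $f\in\mathcal F_{\alpha,\beta}$ has minimizer $z$ and $g=\nabla f(x)$, then
$$f(x)\ge\frac\alpha2\|x-z\|^2,\qquad f(x)\ge\frac{\|g\|^2}{2\beta},\qquad\langle g,x-z\rangle\ge f(x)+\frac{\|g\|^2}{2\beta}.\tag{2}$$
A gradient step of size $\eta\le1/\beta$ is a contraction with factor $1-\eta\alpha$. Finally, the quadratic form
$$S(g,x):=\langle g-\alpha x,\beta x-g\rangle$$
satisfies
$$S\big(\nabla f(x)-\nabla f(y),\,x-y\big)\ge0\quad\text{for all }x,y.\tag{3}$$
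The converse below is a form of [4, Lemma 2.2].

**Lemma 1.** If $\|z\|\le1$ and $S(g,x-z)\ge0$, some quadratic in $\mathcal F_{\alpha,\beta}$ has minimizer $z$ and gradient $g$ at $x$.

*Proof.* With $v=g-\alpha(x-z)$, the hypothesis reads $\|v\|^2\le(\beta-\alpha)\langle v,x-z\rangle$. Take the Hessian $\alpha I+vv^\top/\langle v,x-z\rangle$, or $\alpha I$ if $v=0$. ∎

### B. Communication graph

**Assumption 2.** The weights $a_{i,j}\ge0$ are symmetric and define a connected graph.

Let $L$ be the Laplacian, $\lambda_n$ its largest eigenvalue, and $\boldsymbol L=L\otimes I_d$. For $\rho>0$, set
$$D_i=\rho\sum_{j\ne i}a_{i,j},\qquad D=\max_iD_i,\qquad\chi=\frac D{\min_iD_i},\qquad M=\min(D,\beta).$$
We call $D$ the coupling strength. The graph is regular if $\chi=1$, and we put $\chi=1$ when $n=1$. Note that $\rho\lambda_n\le2D$.

For $\boldsymbol x=(x_1,\dots,x_n)$, define
$$v_i=\rho\sum_ja_{i,j}(x_i-x_j),\qquad E_i=\rho\sum_ja_{i,j}\|x_i-x_j\|^2.$$
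Then $\boldsymbol v=\rho\boldsymbol{Lx}$, and by the Cauchy–Schwarz inequality and symmetry,
$$\|v_i\|^2\le DE_i,\qquad\sum_iE_i=2\rho\,\boldsymbol x^\top\boldsymbol{Lx}.\tag{4}$$

### C. Decentralized Gradient Descent (DGD)

As in [3], agent $i$ holds $f_i^k$ at iteration $k$ and performs
$$x_i^{k+1}=x_i^k-\eta\big(\nabla f_i^k(x_i^k)+v_i^k\big),\qquad0<\eta\le\frac1{\beta+\rho\lambda_n}.\tag{5}$$
This is a gradient step on the current objective $F_\rho(\boldsymbol x)=\sum_if_i(x_i)+\frac\rho2\boldsymbol x^\top\boldsymbol{Lx}$, and hence a contraction with factor $1-\eta\alpha$.

The functions have *dwell time* $T\ge1$ if each agent has its own arrival times $0=k_0<k_1<\cdots$, spaced at least $T$ apart, and changes its function only at those times. The case $T=1$ is the model of [3].

## III. Location of the minimizers

It is remarked in [3] that the minimizer $\boldsymbol x^\rho$ of $F_\rho$ should approach $B(0,1)^n$ when $\rho$ is small. The next result quantifies this.

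**Theorem 1.** We always have $\|x_i^\rho\|\le1+\sqrt{M/\alpha}$ for all $i$. If $d\ge2$, there are quadratics in $\mathcal F_{\alpha,\beta}$ for which
$$\|x_i^\rho\|^2\ge\frac M{16\chi\alpha}-1\quad\text{for all }i.$$

*Proof.* The bound $1+\sqrt\kappa$ is [3, Theorem 1]. For the bound in terms of $D$, let $x_i$ be a block of $\boldsymbol x^\rho$ of largest norm, and let $z_i$ minimize $f_i$. Maximality gives $\langle x_i-x_j,x_i\rangle\ge\frac12\|x_i-x_j\|^2$, so $\langle v_i,x_i\rangle\ge E_i/2$. Since $\nabla f_i(x_i)=-v_i$,
$$\alpha\|x_i-z_i\|^2\le\langle-v_i,x_i-z_i\rangle\le-E_i/2+\sqrt{DE_i}\le D/2.$$

For the example, we may assume $r^2:=M/(16\chi\alpha)-1\ge0$. Let $s\in\{\pm1\}^n$ be a maximum cut, so that at least half of the weighted degree of each agent crosses the cut. In the first two coordinates, set
$$\epsilon=\frac M{4D}\le\frac14,\qquad x_i=(\epsilon s_i,r),\qquad z_i=(s_i,0).$$
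Then $v_i=(\gamma_is_i,0)$ with $M/(4\chi)\le\gamma_i\le\beta/2$, and
$$S(-v_i,x_i-z_i)\ge\tfrac34\beta\gamma_i-\gamma_i^2-\alpha\beta(1+r^2)\ge\beta\big(\tfrac14\gamma_i-\alpha(1+r^2)\big)\ge0.$$
Lemma 1 provides quadratics with $\nabla f_i(x_i)=-v_i$, so $\boldsymbol x=\boldsymbol x^\rho$. ∎

## IV. Impact of function change

Take two collections of $n$ functions in $\mathcal F_{\alpha,\beta}$ that have $n-\ell$ functions in common, where $\ell\ge1$. Let $x^{\rm a}$ and $x^{\rm b}$ minimize their sums, and let $\Delta$ be the supremum of $\|x^{\rm a}-x^{\rm b}\|$ over all such collections. Define
$$m=\frac{\kappa+1}{2\sqrt\kappa},\qquad\delta=\frac{\kappa-1}{2\sqrt\kappa},\qquad\nu=\frac n\ell,\qquad N=\nu-1.$$

**Theorem 2.** Let $\kappa\ge3$, $n\ge3\ell$ and $d\ge4$. Then $\Delta^2=4\min_\sigma\Psi(\sigma)$, where
$$\Psi(\sigma)=\frac{m^2\nu\sigma+\delta^2\theta/(1-\theta)}{\nu+(N+N^2\theta)/\kappa},\qquad\theta=\frac{m^2\nu(1-\sigma)^2}{N^2\sigma},$$
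and the minimum is over the $\sigma\in(0,\delta/m]$ for which $\theta<1$. The supremum is attained by quadratics. For $d<4$, the formula remains an upper bound.

**Corollary 1.** Under the assumptions of Theorem 2, let
$$\Delta_\infty=\sqrt\kappa\left(1-\sqrt{\frac n{n+\ell\kappa}}\right).$$
Then $\Delta\ge\Delta_\infty$. As $\kappa\to\infty$, $\Delta\le(1+O(\kappa^{-1/4}))\Delta_\infty$ uniformly in $n$ and $\ell$.

Both proofs are in the Appendix. In the worst case, the common functions push the minimizer outward along one axis and are as flat as allowed along a second. The replaced functions pull it in opposite directions along the second axis.

For $\ell=1$, the corollary gives $\Delta\ge\kappa^{3/2}/(2n+2\kappa)$, so the order of (1) cannot be improved anywhere in this range. As $\kappa\to\infty$, we have $\Delta\sim\sqrt\kappa$ if $n/\kappa\to0$, and $\Delta\sim\kappa^{3/2}/(2n)$ if $n/\kappa\to\infty$. In both regimes (1) is too large by a factor tending to four. In the first, one agent can move the minimizer across almost the whole ball found in [4].

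## V. Stability of DGD

Fix the graph, $\rho$, $\eta$ and $T$. Let $R$ be the supremum of $\|\boldsymbol x^k\|/\sqrt n$ over all $k$, all $\boldsymbol x^0\in B(0,1)^n$, and all sequences of functions in $\mathcal F_{\alpha,\beta}$ with dwell time $T$. Set
$$\tau=\eta T,\qquad\Gamma=\min\left(\frac{\log(1+\beta\tau)}{\alpha\tau},\frac1{(\alpha\tau)^2}\right)\le\kappa.$$

**Theorem 3.** For every graph satisfying Assumption 2, every step size in (5) and every $d\ge2$,
$$\frac1{229}\Big(1+\frac M{\chi\alpha}+\Gamma\Big)\le R^2\le160\Big(1+\frac M\alpha+\Gamma\Big).$$

On a regular graph with $\eta=1/(\beta+\rho\lambda_n)$, this is the estimate in the abstract. Indeed, if $D\le\beta$ then $T/3\le\beta\tau\le T$, and otherwise both expressions are of order $\kappa$.

On regular graphs, the theorem separates three situations.

- If $\beta\tau\le1$, then $\Gamma\ge\kappa\log2$. Hence $R\asymp\sqrt\kappa$ for every $\rho$, and there is no trade-off.
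- If $D\ge\beta$, then $R\asymp\sqrt\kappa$ for every $T$. Slowing the changes gains at most a constant factor.
- If $\alpha(1+\Gamma)\le D\le\beta$, then $R\asymp\sqrt{D/\alpha}$. Here the radius does grow like $\sqrt\rho$.

### A. Intermediate results on gradient descent

We first construct the example responsible for $\Gamma$. Its function makes gradient descent turn around the minimizer by about $\epsilon\log(1+\beta\tau)$, at a cost of only $O(\alpha\tau+\epsilon^2\log(1+\beta\tau))$ in squared distance.

**Proposition 1.** Let $\kappa\ge6$, $\eta\le1/\beta$ and $d=2$. There are $f^+,f^-\in\mathcal F_{\alpha,\beta}$ such that gradient descent, alternating $T$ steps on each, has a periodic orbit through a point of norm at least $\sqrt\Gamma/7-1$.

*Proof.* Set
$$\mu=\frac\beta3,\qquad\Lambda=\log(1+\mu\tau),\qquad\epsilon=\frac12\min\Big(\sqrt{\frac{\alpha\tau}\Lambda},\frac1\Lambda\Big).$$
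We have $\epsilon\le1/2$. This is clear if $\Lambda\ge1$, and otherwise $\Lambda\ge\mu\tau/2\ge\alpha\tau$. For $y=(p,r)$, define
$$h(y)=\frac\mu2\int_0^\infty e^{-t}\max(p+\epsilon tr,0)^2\,dt,\qquad\phi(y)=\frac\alpha2\|y\|^2+h(y).$$
The function $h$ is convex and nonnegative, vanishes at $0$, and is smooth with constant $\mu(1+2\epsilon^2)\le\beta/2$. Thus $\phi\in\mathcal F_{\alpha,\beta}$, with minimizer $0$. At a point $y=(-\epsilon sr,r)$ with $r>0$ and $s\ge0$, integration gives
$$\nabla h(y)=\mu\epsilon re^{-s}\big(1,\ \epsilon(s+2)\big),\qquad\langle\nabla h(y),y\rangle=2\mu\epsilon^2r^2e^{-s}.$$

Run gradient descent on $\phi$ from $y^0=(0,1)$. With $q=1-\eta\alpha$ and $b=\eta\mu e^{-s}/q$, one step gives
$$r^+=qr\big(1-b\epsilon^2(s+2)\big),\qquad s^+=\frac{s+b}{1-b\epsilon^2(s+2)}.$$
Since $\eta\mu/q\le2/3$ and $e^{-s}(s+2)\le2$, we have $b\epsilon^2(s+2)\le1/3$. The iterates therefore keep this form, with $0<r\le1$. Moreover $e^{s^+}\ge e^s(1+b)\ge e^s+\eta\mu$, so
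$$e^{s_k}\ge1+k\eta\mu,\qquad s_T\ge\Lambda.$$

The distance from $y^0$ to the line through $0$ and $y^T$ is $\epsilon s_T/\sqrt{1+\epsilon^2s_T^2}$. As $\epsilon\Lambda\le1/2$, it follows that
$$\|y^0-y^T\|\ge\tfrac56\epsilon\Lambda.\tag{6}$$
On the other hand, $\|y^k\|\le1$ and $\|y^k\|^2-\|y^{k+1}\|^2\le2\eta\langle\nabla\phi(y^k),y^k\rangle$. Hence
$$0<1-\|y^T\|^2\le2\alpha\tau+4\epsilon^2\sum_{k<T}\frac{\eta\mu}{1+k\eta\mu}\le2\alpha\tau+\tfrac{16}3\epsilon^2\Lambda\le\tfrac{10}3\alpha\tau,\tag{7}$$
where the sum is at most $(1+\eta\mu)\Lambda\le\frac43\Lambda$.

Let $o$ be the point nearest to $0$ on the perpendicular bisector of $[y^0,y^T]$, and let $\zeta=\|o\|$. By (6), (7) and $\Lambda\ge\frac13\log(1+\beta\tau)$,
$$\frac1\zeta=\frac{2\|y^0-y^T\|}{1-\|y^T\|^2}\ge\frac{\epsilon\Lambda}{2\alpha\tau}\ge\frac{\sqrt\Gamma}7.$$
The function $f^+(x)=\zeta^{-2}\phi(o+\zeta x)$ has minimizer $-o/\zeta$, so it belongs to $\mathcal F_{\alpha,\beta}$. Taking $T$ steps on $f^+$ sends $\xi=(y^0-o)/\zeta$ to $\xi'=(y^T-o)/\zeta$. These points have equal norms, so an orthogonal reflection $Q$ exchanges them. Then $T$ steps on $f^-=f^+\circ Q$ send $\xi'$ back to $\xi$. Finally, $\|\xi\|\ge1/\zeta-1$. ∎

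### B. Intermediate results on DGD

We drop the index $k$ and write $\boldsymbol x^+$ for the next iterate. Let $z_i$ minimize the current $f_i$, and let $g_i=\nabla f_i(x_i)$.

**Lemma 2.** For every $\boldsymbol u\in\mathbb R^{nd}$,
$$\frac{\|\boldsymbol x^+-\boldsymbol u\|^2-\|\boldsymbol x-\boldsymbol u\|^2}{2\eta}\le2D\|\boldsymbol u\|^2+\sum_i\Big[\langle g_i,u_i-z_i\rangle-f_i(x_i)-\frac{E_i}8\Big].$$

*Proof.* The left side equals $-\langle\boldsymbol g+\boldsymbol v,\boldsymbol x-\boldsymbol u\rangle+\frac\eta2\|\boldsymbol g+\boldsymbol v\|^2$. The step size condition, the Cauchy–Schwarz inequality and $\|\boldsymbol v\|^2\le\rho^2\lambda_n\boldsymbol x^\top\boldsymbol{Lx}$ give
$$\eta\|\boldsymbol g+\boldsymbol v\|^2\le\|\boldsymbol g\|^2/\beta+\rho\,\boldsymbol x^\top\boldsymbol{Lx}.$$
The terms involving $\boldsymbol g$ are now bounded by the last inequality in (2). The remaining terms are
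$$-\tfrac\rho2\boldsymbol x^\top\boldsymbol{Lx}+\rho\,\boldsymbol x^\top\boldsymbol{Lu}\le-\tfrac\rho4\boldsymbol x^\top\boldsymbol{Lx}+\rho\,\boldsymbol u^\top\boldsymbol{Lu}.$$
Conclude with (4) and $\rho\lambda_n\le2D$. ∎

We will also use the following consequence of (2):
$$f_i(x_i)\ge\tfrac\alpha4\|x_i\|^2-\tfrac\alpha2.\tag{8}$$

**Proposition 2.** $R^2\le8\kappa+2$.

*Proof.* Apply Lemma 2 with $\boldsymbol u=0$, together with $\|g_i\|\le\beta+f_i(x_i)/2$ and (8). This gives
$$\|\boldsymbol x^+\|^2\le(1-\eta\alpha/4)\|\boldsymbol x\|^2+2\eta n(\beta+\alpha/4),$$
and the claim follows by induction. ∎

This bound also shows that the logarithm in Proposition 1 cannot be obtained with quadratics. For one agent, $T'\ge T$ steps on a quadratic with Hessian $H$ amount to one unit step on the quadratic with the same minimizer and Hessian $I-(I-\eta H)^{T'}$. Its spectrum lies in $[\alpha\tau/(1+\alpha\tau),1]$. Proposition 2 then gives $\|x^k\|^2\le10+8/(\alpha\tau)$ at arrival times, and the norm grows by at most $2$ in between.

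The next two bounds use potentials that depend on the *age* $t_i$ of each function, that is, the number of iterations since the last arrival time of agent $i$. The potentials are designed so that an arrival cannot increase them.

**Proposition 3.** $R^2\le31+20D/\alpha+4\big(1+\frac5{\alpha\tau}\big)\log(1+\beta\tau)$.

*Proof.* Let $V=\sum_iV_i$, where
$$V_i=\tfrac12\|x_i\|^2+w(t_i)f_i(x_i),\qquad w(t)=\tfrac14\min\Big(\eta t,\frac1{D+\alpha}\Big).$$
An arrival resets the second term to zero. It therefore suffices to bound the change of $V$ when the functions are kept and all ages increase by one.

Write $w_i^+=w(t_i+1)$. Smoothness and $\eta\beta\le1$ give
$$f_i(x_i^+)\le f_i(x_i)+\tfrac\eta2\big(\|v_i\|^2-\|g_i\|^2\big).$$
With (4), we obtain
$$w_i^+f_i(x_i^+)-w(t_i)f_i(x_i)\le\eta\Big[\frac{f_i(x_i)}4+\frac{E_i}8-\frac{w_i^+}2\|g_i\|^2\Big].$$
Add Lemma 2 with $\boldsymbol u=0$, and use $f_i(x_i)/4\ge\|g_i\|^2/(8\beta)$:
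$$\frac{V^+-V}\eta\le\sum_i\Big[-\frac{f_i(x_i)}2+\|g_i\|-\Big(\frac{w_i^+}2+\frac1{8\beta}\Big)\|g_i\|^2\Big].$$
Maximizing over $\|g_i\|$ bounds the last two terms by
$$\frac1{2w_i^++1/(2\beta)}\le2(D+\alpha)+\frac2{\eta(t_i+1)+1/\beta}.$$
Also, (8) and $\alpha w\le1/4$ give $\alpha V_i\le\frac94f_i(x_i)+\alpha$. Therefore
$$V^{k+1}\le\Big(1-\frac{\eta\alpha}5\Big)V^k+\eta n(2D+3\alpha)+\sum_ib_i^k,\qquad b_i^k=\frac{2\eta}{\eta(t_i^k+1)+1/\beta}.$$

During any $T$ consecutive iterations, the ages of agent $i$ are distinct, since a repeated age would imply two arrivals fewer than $T$ iterations apart. The sum of $b_i^k$ over such a window is thus at most
$$\int_0^\tau\frac{2\,dt}{t+1/\beta}=2\log(1+\beta\tau).$$
Unroll the recursion and group the $b_i^k$ into windows, counting backward from the current iteration. Since $(1-\eta\alpha/5)^T\le(1+\alpha\tau/5)^{-1}$,
$$\frac{V^k}n\le\frac12+\frac{10D}\alpha+15+2\Big(1+\frac5{\alpha\tau}\Big)\log(1+\beta\tau).$$
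The claim follows from $\|\boldsymbol x\|^2\le2V$. ∎

**Proposition 4.** $R^2\le34+160D/\alpha+80/(\alpha\tau)^2$.

*Proof.* Let $r_i=\|x_i-z_i\|$ and $V=\sum_iV_i$, where now
$$V_i=\tfrac12r_i^2+\psi(t_i)(r_i+1),\qquad\psi(t)=2\min(t/T,1).$$
At an arrival after time $0$, the weight $\psi$ drops from $2$ to $0$ and $r_i$ increases by at most $2$. Since $\frac12(r_i+2)^2=\frac12r_i^2+2(r_i+1)$, the potential does not increase.

With the functions kept fixed, $r_i^+\le r_i+\eta\|v_i\|$. The second term of $V_i$ therefore increases by at most
$$\eta\Big[\frac2\tau(r_i+1)+2\|v_i\|\Big]\le\eta\Big[\frac\alpha4r_i^2+\alpha+\frac5{\alpha\tau^2}+\frac{E_i}8+8D\Big],$$
where we used (4). Add Lemma 2 with $\boldsymbol u=\boldsymbol z$. Using $f_i(x_i)\ge\frac\alpha2r_i^2$ and $V_i\le r_i^2+4$, we get
$$V^{k+1}\le\Big(1-\frac{\eta\alpha}4\Big)V^k+\eta n\Big(2\alpha+10D+\frac5{\alpha\tau^2}\Big).$$
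As $V^0\le2n$, induction gives $V^k/n\le8+40D/\alpha+20/(\alpha\tau)^2$. Finally, $\|x_i\|^2\le4V_i+2$. ∎

### C. Proof of Theorem 3

For the upper bound, use Proposition 2 if $D\ge\beta$. Otherwise $M=D$. We then use Proposition 4 if $\alpha\tau\ge1$, and the better of Propositions 3 and 4 if $\alpha\tau<1$.

For the lower bound, $R\ge1$ by the choice of initial states. With the fixed functions of Theorem 1, DGD converges to $\boldsymbol x^\rho$. Hence $R^2\ge M/(16\chi\alpha)-1$, and so $R^2\ge M/(32\chi\alpha)$.

If $\kappa\ge6$, give every agent the alternating functions of Proposition 1, adding $\frac\alpha2$ times the squares of any further coordinates. Copies of the periodic orbit form a trajectory of (5), because $\boldsymbol v=0$ along it. By contraction, every trajectory approaches this one. Thus $R\ge\sqrt\Gamma/7-1$, and so $R^2\ge\Gamma/196$. The last inequality also holds if $\kappa<6$, since then $\Gamma<6$.

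Adding the three estimates gives $(1+32+196)R^2\ge1+M/(\chi\alpha)+\Gamma$. ∎

## VI. Conclusion

For $n\ge3$, $\kappa\ge3$ and $d\ge4$, the sensitivity bound of [3] has the right order, and Theorem 2 replaces it by the exact value. On regular graphs with $d\ge2$, Theorem 3 determines the root-mean-square stability radius up to absolute constants for every coupling, dwell time and step size in (5). Slow changes help only weakly coupled systems, and for general functions they can help less than a single-agent quadratic model predicts.

We have not determined the exact sensitivity outside the range of Theorem 2. The radius on very irregular graphs, and the largest excursion of an individual agent under a dwell-time constraint, also remain open here.

## Appendix

This appendix proves Theorem 2 and Corollary 1. Multiplying all functions by a constant does not move their minimizers, so we assume $\alpha\beta=1$. Then
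$$m=\frac{\beta+\alpha}2,\quad\delta=\frac{\beta-\alpha}2,\quad m^2-\delta^2=1,\quad\alpha^2=\frac1\kappa,\quad S(g,x)=\delta^2\|g\|^2-\|x-mg\|^2.$$

**Lemma 3.** Let $0\le\theta<1$. If $g=\nabla f(x)$ for some $f\in\mathcal F_{\alpha,\beta}$, then
$$\|x\|^2-2m\langle g,x\rangle+\theta\|g\|^2\le1+\frac{\delta^2}{1-\theta}.\tag{9}$$
Conversely, if (9) holds and $\|g\|=\delta/(1-\theta)$, then $g=\nabla f(x)$ for some quadratic $f\in\mathcal F_{\alpha,\beta}$.

*Proof.* A point $z\in B(0,1)$ with $S(g,x-z)\ge0$ exists if and only if $\|x-mg\|\le1+\delta\|g\|$. After squaring, this reads
$$\|x\|^2-2m\langle g,x\rangle+\|g\|^2\le1+2\delta\|g\|.$$
Moreover, $2\delta\|g\|\le(1-\theta)\|g\|^2+\delta^2/(1-\theta)$, with equality when $\|g\|=\delta/(1-\theta)$. Apply (3) and Lemma 1. ∎

*Proof of Theorem 2, upper bound.* Write $x^{\rm a}=c+y$ and $x^{\rm b}=c-y$. For a common function $f_i$ with minimizer $z_i$, write $\nabla f_i(c\pm y)=p_i\pm q_i$. Let $p$ and $q$ be the averages of the $p_i$ and $q_i$ over the $n-\ell$ common functions.

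By (3), $S(q_i,y)\ge0$. Concavity of $S(\cdot,y)$ then gives $S(q,y)\ge0$. With $v=q-\alpha y$, this says
$$0\le S(q,y)=2\delta\langle v,y\rangle-\|v\|^2\le2\delta\langle v,y\rangle.\tag{10}$$

Averaging (3) for the two pairs $(c\pm y,z_i)$ gives $S(p_i,c-z_i)+S(q_i,y)\ge0$. Since $\delta^2/m^2+1/m^2=1$, every vector $w$ satisfies
$$\|w\|^2\le\frac{m^2}{\delta^2}\|w-z_i\|^2+m^2\|z_i\|^2.$$
Taking $w=c-mp_i$ yields
$$S(p_i,c-z_i)\le\frac{\delta^2}{m^2}\big(m^2-\|c\|^2+2m\langle p_i,c\rangle\big).$$
Average over $i$ and use concavity again:
$$\|c\|^2-2m\langle p,c\rangle-\frac{m^2}{\delta^2}S(q,y)\le m^2.\tag{11}$$

Fix an admissible $\sigma$, with its associated $\theta$, and let $K=N^2\theta$. By optimality, the $\ell$ remaining functions of each collection have average gradient $-N(p\pm q)$ at $c\pm y$. The left side of (9) is convex in $g$, so (9) holds for these averages. The mean of the two resulting inequalities is
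$$\|c\|^2+2mN\langle p,c\rangle+K\|p\|^2+\|y\|^2+2mN\langle q,y\rangle+K\|q\|^2\le1+\frac{\delta^2}{1-\theta}.\tag{12}$$

Let $s=\nu\sigma-1$. The parameter $\theta$ decreases with $\sigma$ and equals $m^2>1$ at $\sigma=1/\nu$, so $s>0$. Also $s\le N\sigma\le N\delta/m$. Add $s$ times (11) to (12). The right side becomes
$$m^2\nu\sigma+\frac{\delta^2\theta}{1-\theta}.$$
On the left, the terms in $c$ and $p$ form the square
$$\nu\sigma\Big\|c+m\frac{1-\sigma}\sigma p\Big\|^2.\tag{13}$$
By (10), the terms in $y$ and $q$ are at least
$$(1+2mN\alpha+K\alpha^2)\|y\|^2+2m\Big(N-\frac{sm}\delta\Big)\langle v,y\rangle\ \ge\ \Big(\nu+\frac{N+K}\kappa\Big)\|y\|^2,\tag{14}$$
where we used $2m\alpha=1+1/\kappa$. Hence $\|y\|^2\le\Psi(\sigma)$.

*Proof of Theorem 2, matching example.* At $\sigma=\delta/m$, the parameter $\theta$ takes the value
$$\theta_0=\frac{N+1}{N^2}\cdot\frac{\kappa+1}{\kappa(\kappa-1)}\le\frac34\cdot\frac23=\frac12.$$
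Regard $\sigma$ and $\Psi$ as functions of $\theta\in[\theta_0,1)$, and put $P=\sigma/\sqrt{1-\sigma^2}\le\delta$. We have $m^2\nu\,d\sigma/d\theta=-N^2P^2$, so $d\Psi/d\theta$ has the sign of
$$\frac{\delta^2}{(1-\theta)^2}-N^2\Big(P^2+\frac\Psi\kappa\Big).\tag{15}$$
This is negative at $\theta_0$, where $P=\delta$ and $1/(1-\theta_0)\le2\le N$. Since $\Psi\to\infty$ as $\theta\to1$, the minimum is attained at a point where (15) vanishes. Fix that point.

With $e_1,\dots,e_4$ orthonormal, set
$$c=m\sqrt{\frac{1-\sigma}{1+\sigma}}\;e_1,\qquad y=\sqrt\Psi\,e_2,\qquad p_i=-Pe_1+\sqrt{\delta^2-P^2}\;w_i.$$
Here the $w_i$ are $n-\ell\ge2$ unit vectors in the span of $e_3,e_4$ that sum to zero. Then
$$\|p_i\|=\delta,\qquad\|c\|^2-2m\langle p_i,c\rangle=m^2=1+\delta^2.$$
Lemma 3 with $\theta=0$, applied in $e_2^\perp$, gives a quadratic on that subspace with gradient $p_i$ at $c$. Adding $\frac\alpha2\langle x,e_2\rangle^2$ defines $f_i\in\mathcal F_{\alpha,\beta}$ with $\nabla f_i(c\pm y)=p_i\pm\alpha y$.

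For these common functions, $p=-Pe_1$ and $q=\alpha y$. Thus (11) is an equality, the square (13) vanishes, and the terms in $y$ and $q$ equal the right side of (14). Because $\|y\|^2=\Psi$, (12) is an equality as well.

Let $g^\pm=-N(p\pm q)$. Since $c$ and $p$ are orthogonal to $y$ and $q$, both pairs $(c\pm y,g^\pm)$ satisfy (9) with equality. The vanishing of (15) says that $\|g^\pm\|=\delta/(1-\theta)$. Lemma 3 therefore gives quadratics $f_{\rm a},f_{\rm b}\in\mathcal F_{\alpha,\beta}$ with gradients $g^+$ at $c+y$ and $g^-$ at $c-y$, respectively.

Complete the common functions with $\ell$ copies of $f_{\rm a}$, or with $\ell$ copies of $f_{\rm b}$. The two sums are minimized at $c+y$ and $c-y$, which are $2\sqrt\Psi$ apart. ∎

*Proof of Corollary 1.* Let $\varphi(u)=\sqrt{1+u}-\sqrt u$, and set $u=\nu/\kappa$ and $\omega=N^2/(4m^2\nu)\le u$. Then
$$\sigma=\varphi(\omega\theta)^2,\qquad\Delta_\infty^2=\frac{\kappa\,\varphi(u)^2}{1+u}.$$
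As $\varphi$ is decreasing, the numerator of $\Psi$ is at least $m^2\nu\varphi(u)^2$. Its denominator is at most $\nu(1+u)$, and $4m^2\ge\kappa$. Hence $\Delta\ge\Delta_\infty$.

For the upper bound, let $\kappa\ge16$ and $\varepsilon=\kappa^{-1/4}$. Suppose first that $\nu\le\sqrt\kappa$. Averaging (9) with $\theta=0$ at the minimizer of a sum recovers the bound $\|x\|\le m$ of [4]. Thus $\Delta\le2m$, while $\Delta_\infty\ge(1-\varepsilon)\sqrt\kappa$.

If $\nu>\sqrt\kappa$, choose $\theta=1-\varepsilon\ge\theta_0$. Then $\omega\theta=(1-O(\varepsilon))u$. Since $\varphi(tu)^2\le\varphi(u)^2/t$ for $0<t\le1$, we get $\sigma\le(1+O(\varepsilon))\varphi(u)^2$. The denominator of $\Psi$ is at least $(1-O(\varepsilon))\nu(1+u)$. The second term of its numerator is at most $m^2/\varepsilon$, whereas
$$\nu\varphi(u)^2\ge\frac{\nu}{4(1+u)}\ge\frac{\min(\nu,\kappa)}8\ge\frac1{8\varepsilon^2}.$$
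Consequently $4\Psi\le(1+O(\varepsilon))\Delta_\infty^2$. ∎
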